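\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\x}{{\bm{x}}}
\newcommand{\y}{{\bm{y}}}
\newcommand{\z}{{\bm{z}}}
\newcommand{\uu}{{\bm{u}}}
\newcommand{\vv}{{\bm{v}}}
\newcommand{\w}{{\bm{w}}}
\newcommand{\E}{{\mathbf{E}}}
\newcommand{\bound}{{\mathcal H}}
\renewcommand{\S}{{\mathcal S}}
\newcommand{\T}{{\mathcal T}}
\renewcommand{\Re}{{\mathbb R}}
\newcommand{\fclass}{{\mathcal F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The \textsc{DynaNewton} Hand-Over Bound\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsc{DynaNewton} starts Newton's method on a large sample at the minimizer for a smaller one. Its main theorem bounds the squared gradient at that point, with a statistical term proportional to $\theta^3$, where $\theta$ is the fraction of new data. We show that this theorem is false as printed. With one algebraic slip removed, the original argument gives $\theta$ in place of $\theta^3$. We prove this corrected theorem in a few lines, with the original constants, from a two-point Taylor estimate and a variance identity. The same identity shows how much of the printed claim survives. The best exponent valid for all sample sizes is $3/2$. For a fixed problem and a large initial sample of size $m$, the cubic bound holds when $\theta\ge 4m^{-1/4}$ and the regularization decays at most polynomially. The order of this threshold is optimal.
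\end{abstract}

\section{Introduction}

Given non-negative convex losses $\phi^\z$ on $\Re^d$ and an i.i.d.~sample $\S$, regularized empirical risk minimization seeks the minimizer of
\begin{align}
f^\S_\nu(\x) := \frac{1}{|\S|}\sum_{\z\in\S}\phi^\z(\x) + \frac{\nu}{2}\|\x\|^2\,.
\end{align}
Newton's method solves this problem quickly from a good starting point. Daneshmand, Lucchi and Hofmann~\cite{dynanewton} obtain one by splitting an $n$-sample $\S$ into its first $m$ points $\S_0$ and the rest $\S_1$, and computing $\x^* := \arg\min f^{\S_0}_\mu$ for some $\mu\ge\nu$. Write $\theta := (n-m)/n$. Their main result \cite[Theorem 4]{dynanewton} asserts that, with high probability over $\S_0$ and for all $\beta>0$,
\begin{align}\label{eq:main}
\E_{\S_1}\|\nabla f^\S_\nu(\x^*)\|^2 \le (1+\beta)(\nu-\mu)^2\|\x^*\|^2 + (1+\beta^{-1})\,\theta^{p}\,2L\bound(m)
\end{align}
holds with $p=3$. Here $L$ is a smoothness constant and $\bound$ a uniform convergence bound.

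This statement cannot be proved at its printed strength, because it is false. The first display of its proof ends by replacing $\nabla f^{\S_1}_\mu(\x^*)$ with $\nabla f^{\S}_\mu(\x^*)$, whereas
\begin{align*}
\nabla f^{\S}_\mu(\x^*) = \theta\,\nabla f^{\S_1}_\mu(\x^*)\,.
\end{align*}
Squaring produces a spurious factor $\theta^2$. Without it, the argument leads to Eq.~\eqref{eq:main} with $p=1$.

We do three things. (i) We give a short, self-contained proof for $p=1$ (Theorem~\ref{thm:main}), which still yields geometric growth of the sample (Corollary~\ref{cor:growth}). (ii) We exhibit a one-dimensional problem on which $p=3$ fails for every $\S_0$ (Proposition~\ref{prop:counter}). (iii) We determine the best exponent, and prove the printed inequality on a range of $\theta$ that is optimal up to a constant (Corollary~\ref{cor:exponent} and Theorem~\ref{thm:cubic}). Our claim of simplicity concerns (i), which does not depend on the other two parts.

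\section{Related work}

\paragraph{Switching between samples}
Let $F := \E_\z\phi^\z$ be the expected risk, and for a sample $\T$ put $g^\T := f^\T_0 - F$. The statistical assumption of~\cite{dynanewton} is that, over a parameter class $\fclass$,
\begin{align}\label{eq:uniform}
\E_\T\,\Delta(\T)\le\bound(|\T|)<\infty, \qquad \Delta(\T) := \sup_{\x\in\fclass}|g^\T(\x)|\,.
\end{align}
The simplest earlier route we know from this assumption to the gradient bound is that of \cite[Lemma 3]{dynanewton}. It bounds the gradient by the suboptimality of $\x^*$ on $\S$, and then invokes the switching bound of \cite[Theorem 3]{small}. That bound introduces the minimizer on $\S$, splits the suboptimality into three differences, and compares the two optimal values after averaging over $\S_0$. Our proof needs no second minimizer and no optimal values. It uses only that $\x^*$ is stationary, and it keeps $\S_0$ fixed throughout, as Eq.~\eqref{eq:main} requires.

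Mokhtari and Ribeiro~\cite{adanewton} work directly with gradient deviations, as we do, but they take uniform convergence of gradients as a separate hypothesis (their Assumption 3). Lemma~\ref{lem:landau} shows that it follows from their other assumptions, up to a factor $\sqrt{2L}$. Related analyses cover truncated Newton~\cite{eisen} and quasi-Newton steps~\cite{jin}. We are not aware of an earlier correction of \cite[Theorem 4]{dynanewton}.

\paragraph{Inequalities between derivatives}
Lemma~\ref{lem:landau}, with its proof, is the classical inequality $\|g'\|_\infty^2\le 2\|g\|_\infty\|g''\|_\infty$ of Landau~\cite{landau} and Hadamard~\cite{hadamard}, applied along a line. Our contribution is to use it for both the bias and the variance of the new gradient. The refinements in Section~\ref{sec:cubic} also use the leave-one-out device familiar from algorithmic stability~\cite{stability}, and an inequality of Nemirovski type~\cite{nemirovski}.

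\section{Hand-Over Bound}

\subsection{Setting}

The losses are non-negative and convex, with $L$-Lipschitz gradients, and $\mu>0$. Since all minimizations in~\cite{dynanewton} are unconstrained, we take $\fclass=\Re^d$. Smaller classes are treated in Appendix~\ref{app:class}. Convexity and smoothness give
\begin{align}\label{eq:taylor}
0\le\phi^\z(\x+\uu)-\phi^\z(\x)-\langle\nabla\phi^\z(\x),\uu\rangle\le\frac L2\|\uu\|^2\,.
\end{align}
Taking expectations shows that $\nabla F=\E_\z\nabla\phi^\z$ and that $F$ obeys the same bounds. Thus $g^\z:=\phi^\z-F$ has centered gradients. We denote their variance by $\sigma^2(\x):=\E_\z\|\nabla g^\z(\x)\|^2$.

The phrase ``with high probability'' is not quantified in~\cite{dynanewton}. The underlying proof in~\cite{small} works on the event
\begin{align}\label{eq:event}
\Delta(\S_0)\le\bound(m)\,,
\end{align}
and so do we. Enlarging $\bound$ preserves Eq.~\eqref{eq:uniform}. By Markov's inequality, replacing $\bound$ with $\bound/\delta$ always gives this event probability at least $1-\delta$.

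\subsection{Increasing Sample Size}

A smooth function that is uniformly small has a small gradient.

\begin{lemma}\label{lem:landau}
For every sample $\T$ and every $\x$, we have $\|\nabla g^\T(\x)\|^2\le 2L\Delta(\T)$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:taylor}, the Taylor remainder of $g^\T$ is a difference of two numbers in $[0,\frac L2\|\uu\|^2]$. For $\uu:=\nabla g^\T(\x)/L$ this gives
\[
2\Delta(\T)\ge g^\T(\x+\uu)-g^\T(\x-\uu)\ge 2\langle\nabla g^\T(\x),\uu\rangle-L\|\uu\|^2=\frac1L\|\nabla g^\T(\x)\|^2. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
On the event~\eqref{eq:event}, Eq.~\eqref{eq:main} holds with $p=1$, simultaneously for all $n\ge m$, $\mu>0$, $\nu\le\mu$ and $\beta>0$.
\end{theorem}
\begin{proof}
We may assume $n>m$. We have $\nabla f^{\S_0}_\mu(\x^*)=0$ and
\[
f^\S_\nu-f^{\S_0}_\mu=\tfrac12(\nu-\mu)\|\cdot\|^2-\theta g^{\S_0}+\theta g^{\S_1}\,.
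\]
Given $\S_0$, the vector $\nabla g^{\S_1}(\x^*)$ is an average of $n-m$ independent centered vectors. Since $\theta^2/(n-m)=\theta(1-\theta)/m$,
\begin{align}\label{eq:identity}
\E_{\S_1}\|\nabla f^\S_\nu(\x^*)\|^2=\big\|(\nu-\mu)\x^*-\theta\nabla g^{\S_0}(\x^*)\big\|^2+\theta(1-\theta)\frac{\sigma^2(\x^*)}{m}\,.
\end{align}
Lemma~\ref{lem:landau}, applied to $\S_0$ and to an independent $m$-sample $\T$, yields
\[
\|\nabla g^{\S_0}(\x^*)\|^2\le 2L\bound(m),\qquad
\frac{\sigma^2(\x^*)}{m}=\E_\T\|\nabla g^\T(\x^*)\|^2\le 2L\bound(m)\,.
\]
Now use $\|a+b\|^2\le(1+\beta)\|a\|^2+(1+\beta^{-1})\|b\|^2$ and $\theta^2+\theta(1-\theta)=\theta$.
\end{proof}

Setting $\nu=\mu$ and letting $\beta\to\infty$ recovers \cite[Lemma 3]{dynanewton}, with its constant, as a special case.

\subsection{Continuation Method}

For self-concordant $f^\S_\nu$ and a suitable constant $\eta\in(0,\frac14)$, the condition $\|\nabla f^\S_\nu(\x^*)\|^2\le\eta^2\nu$ places $\x^*$ in the region of quadratic convergence~\cite{boyd}. The purpose of Eq.~\eqref{eq:main} in \cite[Corollary 5]{dynanewton} is to secure this condition, in mean square, while the sample grows by a factor. The exponent $p=1$ suffices for that.

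\begin{corollary}\label{cor:growth}
Suppose that $\phi^\z(\mathbf 0)\le\Phi$ for all $\z$, that $\bound(m)\le c\mu$, and that $\nu=\mu m/n$. On the event~\eqref{eq:event},
\[
1\le\frac nm\le 1+\frac{\eta^2}{4(\Phi+cL)}\quad\Longrightarrow\quad\E_{\S_1}\|\nabla f^\S_\nu(\x^*)\|^2\le\eta^2\nu\,.
\]
\end{corollary}
\begin{proof}
As in~\cite{dynanewton}, non-negativity gives $\frac\mu2\|\x^*\|^2\le f^{\S_0}_\mu(\x^*)\le f^{\S_0}_\mu(\mathbf 0)\le\Phi$. Since $\mu-\nu=\theta\mu$, Theorem~\ref{thm:main} with $\beta=1$ bounds the expectation by $4\theta\mu(\Phi+cL)$. Finally, $\theta\mu=(n/m-1)\nu$.
\end{proof}

The admissible growth factor is therefore independent of $m$ as long as $\bound(m)/\mu$ stays bounded.

\section{The Cubic Bound}\label{sec:cubic}

\paragraph{A counterexample}
The variance term in Eq.~\eqref{eq:identity} is linear in $\theta$ near zero, so a cubic bound must fail when few points are added. Let $d=1$, let $z$ be uniform on $\{-1,1\}$, and set
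\[
\phi^z(x):=1+x^2+z\sin x\,.
\]
These losses are non-negative, with second derivative in $[1,3]$ and third derivative in $[-1,1]$. For regularization strengths in $[0,1]$, all the empirical risks are thus strongly convex, self-concordant and smooth with $L=4$. If $\bar z_\T$ is the mean of $\T$, then $\Delta(\T)=|\bar z_\T|$. Hence Eq.~\eqref{eq:uniform} holds with $\bound(m)=K/\sqrt m$ for any $K\ge1$, and the event~\eqref{eq:event} has probability at least $1-K^{-2}$.

\begin{proposition}\label{prop:counter}
In this example let $\beta=1$, and let either $\nu=\mu\le1$ or $(\mu,\nu)=(1/m,1/n)$. If $0<\theta\le m^{-1/4}/(6\sqrt K)$, then Eq.~\eqref{eq:main} with $p=3$ fails for every $\S_0$.
\end{proposition}
\begin{proof}
Stationarity reads $(2+\mu)x^*=-\bar z_{\S_0}\cos x^*$. So $|x^*|\le\frac12$ and $\sigma^2(x^*)=\cos^2x^*\ge\frac34$. By Eq.~\eqref{eq:identity} and $\theta\le\frac16$, the left side of Eq.~\eqref{eq:main} is at least $\frac58\cdot\frac\theta m$. Since $|\nu-\mu|\le\theta/m$, the right side is at most
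\[
\frac{\theta^2}{2m^2}+\frac{16K\theta^3}{\sqrt m}\le\Big(\frac1{12}+\frac49\Big)\frac\theta m<\frac58\cdot\frac\theta m\,. \qedhere
\]
\end{proof}

For each $K$, the choice $n=m+1$ is in this range once $m$ is large. No constant hidden in ``with high probability'' can therefore restore the printed statement.

\paragraph{The best exponent}
A finer estimate of the variance matches the example.

\begin{lemma}\label{lem:variance}
For all $\x$ and $m$, we have $\sigma^2(\x)\le 10L\sqrt m\,\bound(m)$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:proofs}.
\end{proof}

\begin{corollary}\label{cor:exponent}
On the event~\eqref{eq:event}, Eq.~\eqref{eq:main} holds with $6\theta^{3/2}$ in place of $\theta^p$. It does not hold in general with $C\theta^p$ for any constant $C$ and any $p>3/2$.
\end{corollary}
\begin{proof}
For $n>m$ we have $\theta\ge1/n$. The last term of Eq.~\eqref{eq:identity} is then
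\[
\theta\sigma^2(\x^*)/n\le10L\theta\bound(m)/\sqrt n\le10L\theta^{3/2}\bound(m)\,.
\]
Bound the first term as in Theorem~\ref{thm:main} and use $\theta^2\le\theta^{3/2}$. Conversely, in the example with $n=m+1$, $\nu=\mu$ and $\beta=1$, the left side of Eq.~\eqref{eq:main} is at least $\frac34n^{-2}$, while the right side is $O(n^{-p-1/2})$.
\end{proof}

\paragraph{Where the printed bound holds}
One can instead keep $p=3$ and restrict $n$. The next result needs no enlargement of $\bound$. For large $m$ it covers every fixed growth factor and the schedule $\mu\propto1/m$.

\begin{theorem}\label{thm:cubic}
Fix the losses, the data distribution and $a>0$. With probability $1-O(m^{-1/4}\log m)$ over $\S_0$, Eq.~\eqref{eq:main} holds with $p=3$, simultaneously for all $n$ with $\theta\ge4m^{-1/4}$ and all $\mu\ge m^{-a}$, $\nu\le\mu$ and $\beta>0$. The implied constant depends on the problem and on $a$.
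\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:proofs}.
\end{proof}

By Proposition~\ref{prop:counter} with $K=1$, the constant $4$ cannot be lowered below $1/6$.

\section{Conclusion}

The gradient at the hand-over point consists of a regularization shift, a bias from the old sample and noise from the new one. A single Taylor estimate controls the last two, and their weights $\theta^2$ and $\theta(1-\theta)$ add up to the factor $\theta$ of the corrected theorem. The printed factor $\theta^3$ is too small for modest increments of the sample. The geometric growth that it was meant to justify remains valid in the form of Corollary~\ref{cor:growth}.

\appendix
\section{Appendix}

\subsection{Proofs}\label{app:proofs}

Both proofs use that $\nabla g^\T$ is $2L$-Lipschitz, being a difference of two $L$-Lipschitz maps.

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Write $\sigma^2=\sigma^2(\x)$, which is finite by Lemma~\ref{lem:landau}. For an $m$-sample $\T$ and $t>0$, put $\vv_i:=\nabla g^{\z_i}(\x)$ and $\w:=t\sum_{i\ge2}\vv_i$. By symmetry of the sample,
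\[
\bound(m)\ge\E\,g^\T\Big(\x+t\sum_{i=1}^m\vv_i\Big)=\E\,g^{\z_1}(\x+\w+t\vv_1)\,.
\]
Expanding at $\x+\w$ and using $\|\nabla g^{\z_1}(\x+\w)-\vv_1\|\le2L\|\w\|$, we get
\[
g^{\z_1}(\x+\w+t\vv_1)\ge g^{\z_1}(\x+\w)+t\|\vv_1\|^2-2Lt\|\w\|\|\vv_1\|-\tfrac L2t^2\|\vv_1\|^2\,.
\]
The first term on the right has mean zero, since $\w$ is independent of $\z_1$. Also $\E\|\w\|^2=t^2(m-1)\sigma^2$. The Cauchy--Schwarz inequality now gives
\[
\bound(m)\ge\sigma^2\big(t-\tfrac52L\sqrt m\,t^2\big)\,.
\]
Choose $t=1/(5L\sqrt m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
By Lemma~\ref{lem:variance} and $\theta^2\ge16/\sqrt m$, the last term of Eq.~\eqref{eq:identity} is at most $10L\theta\bound(m)/\sqrt m\le L\theta^3\bound(m)$. After splitting the first term as in Theorem~\ref{thm:main}, it remains to show that $\|\nabla g^{\S_0}(\x^*)\|^2\le L\theta\bound(m)$. Let $s:=\sup_\x\sigma^2(\x)<\infty$. By Lemma~\ref{lem:variance} again, it suffices that
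\begin{align}\label{eq:bias}
\|\nabla g^{\S_0}(\x^*)\|^2\le\tfrac25\,s\,m^{-3/4}\qquad\text{for all }\mu\ge m^{-a}\,.
\end{align}
If $s=0$, then almost surely $\nabla g^{\S_0}$ vanishes on a countable dense set, hence everywhere. So assume $s>0$.

With probability at least $1-F(\mathbf 0)/m$ we have $f^{\S_0}_0(\mathbf 0)\le m$. Since $\frac\mu2\|\x^*\|^2\le f^{\S_0}_0(\mathbf 0)$, all the minimizers in Eq.~\eqref{eq:bias} then lie in the ball of radius $R:=\sqrt{2m^{1+a}}$ about the origin. Take a $(1/m)$-net $N$ of this ball with $|N|\le(1+2Rm)^d$.

We use the following inequality \cite[Corollary 3.5]{nemirovski}: independent, centered, square-integrable vectors $Y_i\in\Re^M$ satisfy
\[
\E\Big\|\sum_iY_i\Big\|_\infty^2\le8\log(2M)\sum_i\E\|Y_i\|_\infty^2\,.
\]
Apply it to $Y_i:=(\nabla g^{\z_i}(\x))_{\x\in N}$. Here $M=d|N|$, and $\E\|Y_i\|_\infty^2\le2L\bound(1)$ by Lemma~\ref{lem:landau}. Passing from the net to the ball yields
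\[
\E\sup_{\|\x\|\le R}\|\nabla g^{\S_0}(\x)\|^2\le\frac{8L^2}{m^2}+\frac{32\,dL\bound(1)\log(2d|N|)}{m}=O\Big(\frac{\log m}{m}\Big)\,.
\]
By Markov's inequality, Eq.~\eqref{eq:bias} fails with probability $O(m^{-1/4}\log m)$.
\end{proof}

\subsection{Restricted classes}\label{app:class}

For some losses, such as the logistic loss, Eq.~\eqref{eq:uniform} is typically available only on a bounded class $\fclass$. Lemma~\ref{lem:landau} evaluates $g^\T$ at just the two points $\x\pm\nabla g^\T(\x)/L$. If $\|\nabla\phi^\z\|\le G$ for all $\z$, then Theorem~\ref{thm:main} and its proof hold unchanged whenever $\fclass$ contains the closed ball of radius $2G/L$ about $\x^*$.

If one knows only that $\x^*\in\fclass$ almost surely, the earlier argument of~\cite{dynanewton,small} still gives $p=1$ for each fixed $n$ and $\mu$. We record it for completeness. Let $L':=L+\mu$ be the smoothness constant of the regularized risk, and let $\y:=\arg\min f^\S_\mu$. As $\y$ is a symmetric function of $\S$, we have $\E f^\S_\mu(\y)=\E f^{\S_0}_\mu(\y)\ge\E f^{\S_0}_\mu(\x^*)$, with expectations over all of $\S$. Hence
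\begin{align*}
\frac{\E\|\nabla f^\S_\mu(\x^*)\|^2}{2L'}
&\le\E\big[f^\S_\mu(\x^*)-f^\S_\mu(\y)\big]
\le\E\big[f^\S_\mu(\x^*)-f^{\S_0}_\mu(\x^*)\big]\\
&=-\theta\,\E\,g^{\S_0}(\x^*)\le\theta\bound(m)\,.
\end{align*}
Apply Markov's inequality over $\S_0$, and split $\nabla f^\S_\nu(\x^*)=(\nu-\mu)\x^*+\nabla f^\S_\mu(\x^*)$ as before. With probability at least $1-\delta$, this gives Eq.~\eqref{eq:main} for $p=1$, with $L'$ and $\bound/\delta$ in place of $L$ and $\bound$. Shrinking $\fclass$ preserves Eq.~\eqref{eq:uniform}, so Proposition~\ref{prop:counter} refutes $p=3$ under this reading as well.

\end{document}
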